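# Nonparametric Identifiability of Finite Mixture Models from a Single Test with Class-Specific Covariate Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $L$ latent classes in which the law of a test result within each class depends on continuous covariates through a scalar score. The scores, the class laws and the prevalence functions are unknown and smooth in the covariates. One test is allowed, and conditional independence is not assumed. Suppose that the scores have pairwise non-parallel gradients, and that the laws in each class span more than $L(2L-1)$ dimensions on every interval of scores. We show that any other representation with at most $L$ classes differs from the true one only through solutions of one explicit linear equation. The model is globally identifiable when that equation has only the zero solution. The threshold $L(2L-1)$ is sharp. We then treat linear transformation models with unknown smooth transformations and error laws, assuming that the true error distribution functions are nowhere exponential polynomials. One test identifies such a model under any smooth positive prevalence if the slope vectors are pairwise linearly independent. Under logistic prevalence one covariate suffices, if the true slopes are nonzero, the true transformations are analytic, and no two classes share both up to an affine change of scale.

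## 1 Introduction

When no gold standard is available, the results of a diagnostic test follow a finite mixture whose components are the disease classes. Error rates are features of the components, so they can be estimated only if the mixture determines its components. The usual way to secure this is to apply three or more tests and to assume that they are independent within each class.

Wang and Zhou [1] developed this approach for models with covariates. They argued that covariates can help identification, although they add parameters. Their global results still require three conditionally independent tests, and their regression model for continuous tests has a pre-specified error distribution. They left random effects untreated.

This paper asks how far the help from covariates goes. We give conditions under which covariates that act differently in different classes replace the additional tests, the independence assumption and the specified error distribution together.

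### 1.1 Conditional Dependence and Unknown Prevalence

Tests that respond to the same biological process are usually dependent within a disease class. One can model this dependence with random effects [2], but different dependence models can fit almost equally well and give different error rates [3]. An argument that uses one test at a time avoids this choice.

A single test brings its own difficulty. At a fixed covariate value, a distribution can be split into unrestricted components in infinitely many ways. All the information must therefore come from the way the distribution changes with the covariates. If prevalence is also an unknown function, any such change might be attributed either to the class laws or to their weights.

### 1.2 Previous Results

Hui and Walter [4] identified the error rates of two conditionally independent binary tests by using two populations. Hall and Zhou [5] showed that two nonparametric classes are identified, under mild conditions, by three conditionally independent tests but not by two. Allman, Matias and Rhodes [6] treated any number of classes by means of Kruskal's theorem. Models with covariates and conditionally independent tests were studied in [1, 7, 8].

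For a single outcome, Henry, Kitamura and Salanié [9] showed that a covariate which moves only the weights gives partial identification. Point identification is known for mixtures of regressions with additive errors of unknown law. Hunter and Young [10] and Ma et al. [11] treat linear regressions with constant weights, and Kitamura and Laage [12] treat nonparametric regressions under further conditions on the errors. Xiang and Yao [13] allow single-index structure and varying weights, with normal components. A semiparametric model with class-specific linear indices is studied in [14]. To our knowledge, no earlier result allows unknown nonlinear scores, an unspecified effect of each score on its class law, and unspecified weights at the same time.

Several of our tools have classical sources. Lemma 1 adapts the proof of Bol's bound on the abelian relations of a planar web [15, 16] to variable coefficients and repeated foliations. Theorem 3 builds on the non-identifiability of binomial mixtures with $2L-2$ trials [17]. The commutator argument in Theorem 4 is familiar from the bispectral problem [18]. Theorem 5 lets a symmetry act on a finite-dimensional space of relations, an idea used for webs in [19].

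### 1.3 Outlines

Section 2 describes the model. Section 3 considers unknown scores with non-parallel gradients. Under a rank condition, it describes all representations of the observed distribution with at most $L$ classes and gives a criterion for global identifiability. It also shows that the rank threshold cannot be lowered. Section 4 treats the transformation model of [1] with unknown error distributions, first with unspecified prevalence and then with logistic prevalence. Section 5 summarizes the results and their limits.

## 2 Description of the Finite Mixture Model

Let $D\in\{0,\dots,L-1\}$ be the latent class, with $L\ge2$. Let $T$ be the manifest variable. It may be one test or a vector of tests, and it may be discrete, continuous or of mixed type. The covariate vector $x$ ranges over a connected open set $U\subset\mathbb R^p$. Throughout, "smooth" means infinitely differentiable.

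The model is

$$
P(T\le t\mid x)=\sum_{d=0}^{L-1}\pi_d(x)\,P_d(t\mid x),\qquad P_d(t\mid x)=F_d\big(t\mid u_d(x)\big). \tag{1}
$$

It has three unknown ingredients.

- The prevalence functions $\pi_d$ are smooth and positive, and they sum to one.
- The scores $u_d:U\to\mathbb R$ are smooth, with nowhere vanishing gradients.
- For $z\in u_d(U)$, $F_d(\cdot\mid z)$ is a distribution function, and $F_d(t\mid z)$ is smooth in $z$ for each $t$.

For example, a biomarker may vary with one combination of age and weight among healthy subjects and with another among diseased subjects. The same covariates may also affect prevalence. If $T$ is a vector, its coordinates share the score of their class, and their dependence is unrestricted. The functions $P_d$ determine all covariate-specific error rates and ROC curves.

## 3 Global Identifiability with Unknown Scores

### 3.1 Definition

A *competitor* of model (1) is a model $(\pi_d^*,u_d^*,F_d^*)$ of the same form, with $L^*\le L$ classes, that gives the same $P(T\le t\mid x)$ for all $t$ and all $x\in U$. Some bound on $L^*$ is needed, since a class can always be split in two.

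The model is *globally identifiable* if every competitor has $L$ classes and, after one permutation of the labels, satisfies $\pi_d^*=\pi_d$ and $P_d^*=P_d$ on all of $U$. The numbered conditions in our theorems concern the true model only.

A smooth function $f$ is *locally a function of* $u_d$ if $\nabla f$ is everywhere a multiple of $\nabla u_d$. An *exchange* is a tuple $e=(e_0,\dots,e_{L-1})$ of smooth functions on $U$ such that each $e_d$ is locally a function of $u_d$ and

$$
\sum_{d=0}^{L-1}\pi_d(x)\,e_d(x)=0\qquad\text{for all }x\in U. \tag{2}
$$

An exchange describes a way to move mass between classes that respects their scores. The exchanges form a vector space $\mathcal E$, which does not depend on the $F_d$.

### 3.2 Conditions for Global Identifiability

**Theorem 1:**

Suppose that $p\ge2$ and that model (1) satisfies the following conditions.

(i) The gradients $\nabla u_0(x),\dots,\nabla u_{L-1}(x)$ are pairwise linearly independent at every $x\in U$.

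(ii) For every $d$ and every nonempty open interval $I\subset u_d(U)$, the functions $F_d(\cdot\mid z)$, $z\in I$, span a space of dimension greater than $L(2L-1)$.

Then $\dim\mathcal E\le L(L-1)/2$. Every competitor has exactly $L$ classes. They can be labeled so that $u_d^*$ and $\pi_d^*/\pi_d$ are locally functions of $u_d$ and

$$
\pi_d^*(x)P_d^*(t\mid x)=\pi_d(x)\{P_d(t\mid x)+e_d(t\mid x)\}, \tag{3}
$$

where $e(t\mid\cdot)\in\mathcal E$ for every $t$.

The proof rests on two lemmas about functions on the plane. We regard vector fields as first-order differential operators.

**Lemma 1:**

Let $O\subset\mathbb R^2$ be connected and open. Let $Y_1,\dots,Y_m$ be smooth vector fields that are pairwise independent at every point of $O$. Let $Q_g$ be a linear differential operator with smooth coefficients, equal to $Y_g^{n_g}$ plus terms of lower order, where $n_g\ge1$. Put $n=\sum_g n_g$. Then the smooth solutions $(V_1,\dots,V_m)$ of

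$$
Q_gV_g=0\quad(g=1,\dots,m),\qquad \sum_{g=1}^m V_g=0 \tag{4}
$$

form a space of dimension at most $n(n-1)/2$. A solution whose derivatives of orders $0,\dots,n-2$ vanish at one point is zero.

**Proof of Lemma 1:**

Fix $x\in O$ and freeze the coefficients of the $Y_g$ at $x$. Let $N_{gk}$ be the space of homogeneous polynomials $q$ of degree $k$ in two variables with $Y_g^{n_g}q=0$. Put

$$
S_k(x)=\Big\{(q_1,\dots,q_m):\ q_g\in N_{gk},\ \sum_g q_g=0\Big\}.
$$

The homogeneous constant-coefficient operators of order $k$ form the dual of the space of homogeneous polynomials of degree $k$. The annihilator of $N_{gk}$ consists of the operators divisible by $Y_g^{n_g}$, so $\dim N_{gk}=\min(n_g,k+1)$.

The $Y_g$ are pairwise non-proportional linear forms in $\partial_1,\partial_2$. Hence the annihilator of $\sum_gN_{gk}$ consists of the operators divisible by $\prod_gY_g^{n_g}$, and this sum has dimension $\min(n,k+1)$. It follows that

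$$
\dim S_k(x)=\sum_g\min(n_g,k+1)-\min(n,k+1)\le\max(n-k-1,0). \tag{5}
$$

Take all derivatives of order $n-n_g$ of the equation $Q_gV_g=0$, and all derivatives of order $n$ of $\sum_gV_g=0$. This gives a linear system

$$
M(x)J_n(x)=M_0(x)J_{<n}(x)
$$

with smooth coefficients. Here $J_n$ lists the derivatives of the $V_g$ of order $n$, and $J_{<n}$ lists those of lower order. The kernel of $M(x)$ is $S_n(x)$, which is zero by (5). Therefore

$$
J_n=(M^TM)^{-1}M^TM_0J_{<n}.
$$

Along any smooth path, $J_{<n}$ thus satisfies a homogeneous linear ordinary differential equation. If it vanishes at one point, it vanishes on $O$.

Now fix $x$, and let $W_k$ be the space of solutions whose derivatives of order less than $k$ vanish at $x$. We have shown that $W_n=0$. For a solution in $W_k$, the Taylor terms of degree $k$ belong to $S_k(x)$, as one sees from the terms of lowest degree in (4). Hence $\dim(W_k/W_{k+1})\le\dim S_k(x)$. By (5), $W_{n-1}=0$ and $\dim W_0\le(n-1)+\dots+1$. $\square$

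**Lemma 2:**

Let $O$ and $Y_1,\dots,Y_m$ be as in Lemma 1, and divide $\{1,\dots,n\}$ into $m$ nonempty groups. Let $c_i(x)$ and $P_i(t\mid x)$ be smooth in $x$, with $Y_gP_i(t\mid\cdot)=0$ for $i$ in group $g$. Put

$$
V_g(t\mid x)=\sum_{i\text{ in group }g}c_i(x)P_i(t\mid x),
$$

and suppose that $\sum_gV_g=0$. Then there are a disc $O'\subset O$, functions $b_1,\dots,b_R$ of $t$ with $R\le n(n-1)/2$, and smooth functions $V_{gr}$ on $O'$, such that

$$
V_g(t\mid x)=\sum_{r=1}^R b_r(t)V_{gr}(x)\qquad\text{for all }g,\ t\text{ and }x\in O'. \tag{6}
$$

**Proof of Lemma 2:**

Let group $g$ have $n_g$ members, and let $c$ be the vector of their coefficients. Let $k\le n_g$ be the smallest integer such that $c,Y_gc,\dots,Y_g^kc$ are linearly dependent at every point of some nonempty open set. By minimality, the first $k$ of these vectors are independent on a smaller open set. There

$$
Y_g^kc=\sum_{j<k}a_jY_g^jc
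$$

with smooth $a_j$. Since $Y_g$ annihilates the $P_i$ of this group, the operator

$$
Q_g=Y_g^{n_g-k}\Big(Y_g^k-\sum_{j<k}a_jY_g^j\Big)
$$

annihilates $V_g(t\mid\cdot)$ for every $t$.

Treat the groups in turn, shrinking the open set each time, and end with a disc $O'$. The operators $Q_g$ do not depend on $t$. So for every $t$ the tuple $(V_g(t\mid\cdot))_g$ solves the same system (4) on $O'$. Expanding it in a basis of the solutions gives (6). $\square$

**Proof of Theorem 1:**

Subtracting a competitor from the true model gives an identity $\sum_i c_i(x)P_i(t\mid x)=0$ with $n=L+L^*\le2L$ terms. Each $c_i$ is a function $\pi_d$ or $-\pi_d^*$. Note that $n(n-1)/2\le L(2L-1)$.

We will restrict this identity to planes. Finitely many pairs of gradients that are independent at a point remain independent on a generic plane through that point, and hence on a small disc in that plane.

*Step 1: the scores.* Consider the points having a neighborhood on which any two of the $n$ score gradients are either everywhere parallel or nowhere parallel. These points form a dense open set, because the boundary of a closed set is nowhere dense.

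Near such a point, group the terms whose gradients are parallel. By (i), different true classes lie in different groups. Choose a small planar disc on which the gradients of different groups remain independent. Let $Y_g$ be a nonvanishing field on the disc that is tangent to the level curves of group $g$. Lemma 2 then applies.

If a true class $d$ were alone in its group, (6) would put $P_d(\cdot\mid x)$ in the span of $b_1,\dots,b_R$ for all $x\in O'$. Since $u_d(O')$ is an open interval, this contradicts (ii). Every true class therefore shares its group with a class of the competitor. Thus $L^*=L$, and each group has one class from each model.

For a permutation $\sigma$, let $U_\sigma$ be the set on which $\nabla u^*_{\sigma(d)}$ is parallel to $\nabla u_d$ for every $d$. These sets are closed in $U$, and they are disjoint by (i). Their union is dense, so it equals $U$. Since $U$ is connected, one of them equals $U$. We relabel the competitor accordingly.

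*Step 2: the weights.* Put $\lambda_d=\pi_d/\pi_d^*$, and suppose that $\nabla\lambda_d$ and $\nabla u_d$ are independent at some point. Choose the disc through this point so that, in addition, $Y_d\lambda_d$ vanishes nowhere on it. Apply Lemma 2 with the groups found in Step 1, so that $V_d=\pi_dP_d-\pi_d^*P_d^*$. Then

$$
Y_d\big(V_d/\pi_d^*\big)=Y_d(\lambda_dP_d-P_d^*)=(Y_d\lambda_d)\,P_d .
$$

By (6), the left side lies in the span of $b_1,\dots,b_R$ for $x\in O'$. This again contradicts (ii). So $\lambda_d$ is locally a function of $u_d$.

The same is then true of $e_d(t\mid\cdot)=P_d^*(t\mid\cdot)/\lambda_d-P_d(t\mid\cdot)$. Equality of the two mixtures is exactly equation (2) for these functions. This proves (3).

*Step 3: the space of exchanges.* This step uses only (i). Take a planar disc centered at any $x^\circ\in U$ on which the true gradients remain pairwise independent. For $e\in\mathcal E$, the functions $V_d=\pi_de_d$ solve (4) on the disc, with $Q_d=Y_d-(Y_d\pi_d)/\pi_d$ and $n=L$.

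If $e$ vanishes on the disc, it vanishes on a neighborhood of $x^\circ$ in $U$, because each $e_d$ is a function of $u_d$ there. By Lemma 1, the set of points at which $e$ and all its derivatives vanish is therefore open. It is also closed. Hence an exchange that vanishes on such a disc, or on any nonempty open set, is zero. Restriction to the disc is injective on $\mathcal E$, and Lemma 1 bounds the dimension. $\square$

Theorem 1 leaves exchanges as the only source of ambiguity. They are a real source when the classes overlap.

**Theorem 2:**

Suppose that conditions (i) and (ii) of Theorem 1 hold.

(a) If $\mathcal E=\{0\}$, model (1) is globally identifiable.

(b) Suppose that, for some $\varepsilon>0$ and some probability measure $\nu$, every class law at every $x$ is at least $\varepsilon\nu$ as a measure. If there is a nonzero bounded exchange of the form $e_d=\varphi_d(u_d)$, the model is not globally identifiable.

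**Proof:**

Part (a) follows from (3). For (b), let $F_\nu$ be the distribution function of $\nu$. Keep the scores, and for small $\delta$ put

$$
\pi_d^*=\pi_d(1+\delta e_d),\qquad F_d^*(t\mid z)=\frac{F_d(t\mid z)+\delta\varphi_d(z)F_\nu(t)}{1+\delta\varphi_d(z)}.
$$

These define a model of the form (1), and by (2) it has the same mixture. Different values of $\delta$ give different weights, so only finitely many of these models are relabelings of the true one. $\square$

The condition $\mathcal E=\{0\}$ is easy to check in common situations.

**Corollary 1:**

Under conditions (i) and (ii) of Theorem 1, model (1) is globally identifiable in each of the following cases.

(a) $L=2$, and $\log(\pi_1/\pi_0)$ cannot be written as $f_0+f_1$ with $f_d$ locally a function of $u_d$.

(b) $U=U_1\times U_2$, the scores depend only on $x_1\in U_1$, and for each $x_1$ the functions $\pi_0(x_1,\cdot),\dots,\pi_{L-1}(x_1,\cdot)$ are linearly independent.

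(c) $u_d=\beta_d^Tx$, $\pi_d\propto\exp(a_d+\alpha_d^Tx)$, and $\alpha_d-\alpha_{d'}\notin\operatorname{span}(\beta_d,\beta_{d'})$ for all $d\ne d'$.

**Proof:**

We show that $\mathcal E=\{0\}$. In case (a), if one component of an exchange vanishes at a point, so does the other. The exchange is then zero, by Lemma 1 with $n=2$ and Step 3 above. A nonzero exchange would therefore give $\log(\pi_1/\pi_0)=\log|e_0|-\log|e_1|$, which is excluded.

In case (b), the $e_d$ depend only on $x_1$, so (2) forces them to vanish.

In case (c), equation (2) reads $\sum_d\exp(a_d+\alpha_d^Tx)e_d=0$. Fix $d$. For each $d'\neq d$, choose $v_{d'}$ orthogonal to $\beta_d$ and $\beta_{d'}$ but not to $\alpha_d-\alpha_{d'}$. The operator $\prod_{d'\ne d}(\partial_{v_{d'}}-\alpha_{d'}^Tv_{d'})$ annihilates every term except the $d$th, which it multiplies by a nonzero constant. Hence $e_d=0$. $\square$

In (b) and (c), the competitors need not have the special form of the true model.

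### 3.3 More on Condition (ii)

Condition (ii) does not require a continuous test. For two classes it asks for seven dimensions, which a seven-point rating or three binary tests can supply.

For instance, let $K$ binary tests have class probabilities proportional to $\exp\{\theta_d(t)+z\sum_kb_{kd}t_k\}$, where $\theta_d$ contains arbitrary interactions. The dimension in (ii) is the number of distinct subset sums of $b_{1d},\dots,b_{Kd}$. Thus (ii) holds if these sums are all distinct and $2^K>L(2L-1)$.

The threshold in (ii) is the best possible for every $L$.

**Theorem 3:**

For every $L\ge2$ there is a model (1), with $p=2$ and with $T$ taking $L(2L-1)$ values, that has the following properties. Condition (i) holds, $\mathcal E=\{0\}$, and every span in condition (ii) has dimension exactly $L(2L-1)$. Yet the model has a competitor whose score gradients are nowhere parallel to any true score gradient, and it is not globally identifiable.

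**Proof:**

Let $U$ be the disc of radius $1/8$ about $x^\circ=(1/4,0)$. For $i=0,\dots,2L-1$, put

$$
a_i(z)=\frac{i+1}{8L}+\frac{\sin z}{32L}.
$$

Let $u_i(x)$ be the unique solution $z$ of $z=x_1+x_2a_i(z)$, and put $s_i(x)=a_i(u_i(x))$. Then $0<s_0<\dots<s_{2L-1}<1/2$ and $0<u_i<1/2$. The score $u_i$ is smooth, its level sets are chords of $U$, and its gradient is a nonzero multiple of $(1,s_i)$. So all $2L$ gradients are pairwise independent.

Let $F_i(\cdot\mid z)$ be the trinomial law with $2L-2$ trials and probabilities $a_i(z)$, $z$ and $1-a_i(z)-z$. It has $L(2L-1)$ cells. The cell probabilities form a basis of the polynomials of degree at most $2L-2$ in the first two probabilities. No nonzero polynomial vanishes on an arc of the curve $(a_i(z),z)$. Hence every span in (ii) has dimension $L(2L-1)$.

For fixed $x$, the $2L$ points $(s_i,u_i)$ lie on the line $z=x_1+x_2s$. On this line each cell probability is a polynomial in $s$ of degree at most $2L-2$, so its divided difference at $2L$ points vanishes:

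$$
\sum_{i=0}^{2L-1}c_i(x)F_i(\cdot\mid u_i(x))=0,\qquad c_i=\prod_{j\ne i}(s_i-s_j)^{-1}.
$$

Here $c_i>0$ for odd $i$, $c_i<0$ for even $i$, and $\sum_ic_i=0$. With weights proportional to $|c_i|$, the odd indices give the true model and the even indices give a competitor. The two are not relabelings of each other, since a law that depends locally on each of two independent scores alone is locally constant.

It remains to obtain $\mathcal E=\{0\}$. We do so by making finitely many small smooth changes to $a_0$ on $z>1/4$. These preserve the identity above, the independence of the gradients, and the true scores and class laws. They also leave the true weights unchanged on the half-disc $U'=\{u_0<1/4\}$.

Let $\mathcal E'$ be the space of exchanges on $U'$, which is finite-dimensional by Step 3 of the proof of Theorem 1. Its elements have the form $e_i=\varphi_i(u_i)$, $i$ odd. The chords $\{u_i=1/4\}$ pass through $x^\circ$ and enter $U'$. So these formulas extend each $e\in\mathcal E'$ to a fixed small disc $B$ about $x^\circ$.

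A nonzero $e\in\mathcal E'$ is nonzero on some open part of $B\cap\{u_0>1/4\}$. Otherwise it would be an exchange on $U'\cup B$ that vanishes on an open set. At a point $x$ of that open part, equation (2) becomes

$$
\sum_{i\text{ odd}}\frac{\tilde c_i(x)e_i(x)}{s_i(x)-s_0(x)}=0, \tag{7}
$$

where the $\tilde c_i$ are nonzero and do not involve $a_0$. The left side is a nonzero rational function of $s_0(x)$. An arbitrarily small change of $a_0$ near $u_0(x)$ therefore makes (7) fail for this $e$.

Repeat this with a nonzero element of $\mathcal E'$ that satisfies (7) at all points chosen so far, if there is one. Use a point with a new value of $u_0$, and a change supported away from the earlier values. Each step lowers the dimension of the surviving subspace, so eventually that subspace is zero. Every exchange on $U$ restricts to an element of that subspace, and hence is zero. $\square$

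## 4 Global Identifiability of Transformation Models

### 4.1 Definition

Now let $T$ be one continuous test with values in an open interval $\mathcal T$. Following [1], suppose that $H_d(T)=\beta_d^Tx+\epsilon_d$ in class $d$, so that

$$
P(T\le t\mid x)=\sum_{d=0}^{L-1}\pi_d(x)\,G_d\big(H_d(t)-\beta_d^Tx\big). \tag{8}
$$

Each $H_d$ is a smooth map of $\mathcal T$ onto $\mathbb R$ with positive derivative, and each $G_d$ is a smooth distribution function. Both are unknown, whereas $G_d$ is specified in [1]. In this section competitors also have the form (8). This structure will make the condition $\mathcal E=\{0\}$ unnecessary.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. We impose one condition on the true errors.

**(E)** No $G_d$ agrees with an exponential polynomial on a nonempty open interval.

We use two elementary facts.

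**Lemma 3:**

(a) Let $f$ be smooth, and suppose that $f(y-z)=\sum_{j=1}^r a_j(z)b_j(y)$ for $y\in J$ and $z\in I$, where $J,I$ are open intervals and the $a_j$ are smooth. Then $f$ is an exponential polynomial on $J-z_0$ for every $z_0\in I$.

(b) An exponential polynomial on $\mathbb R$ with finite limits at both ends is constant.

**Proof:**

For (a), the derivatives of orders $0,\dots,r$ with respect to $z$ at $z_0$ lie in the span of the $b_j$, so they are linearly dependent. For (b), a bounded exponential polynomial is a finite trigonometric sum, and such a sum has a limit only if it is constant. $\square$

By (b), every real-analytic distribution function on $\mathbb R$ satisfies (E). Examples are the normal, logistic, extreme value and Student laws, and any error that contains an independent normal random effect.

Condition (E) cannot simply be dropped. Let $U$ be bounded, let $G_0(w)=G_1(w)=e^w$ for $w\le-1$, and let $\pi_d\propto\exp(\beta_d^Tx)$. Far in the lower tail, (8) then depends on $H_0$ and $H_1$ only through $e^{H_0}+e^{H_1}$.

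### 4.2 Models with Unspecified Prevalence

**Theorem 4:**

Model (8), with arbitrary smooth positive prevalence functions, is globally identifiable if (E) holds and $\beta_0,\dots,\beta_{L-1}$ are pairwise linearly independent.

**Proof:**

Condition (i) of Theorem 1 holds for $u_d=\beta_d^Tx$. Coordinates in a finite-dimensional space of functions are linear combinations of point evaluations. So if the translates $G_d(\cdot-z)$, $z\in I$, spanned such a space, their coordinates would be smooth in $z$, and Lemma 3(a) would contradict (E). Thus (ii) holds.

A competing class with zero slope could be given a linear score that is parallel to no $\beta_d$, and Theorem 1 excludes this. Hence any competitor has $L$ classes, with $\beta_d^*=\kappa_d\beta_d$ and $\kappa_d\ne0$ after relabeling.

Fix $d$ and drop it from the notation. Restrict $x$ to a segment parametrized by $z=\beta^Tx\in I$. Put

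$$
y=H(t),\qquad h=\kappa^{-1}H^*\circ H^{-1},\qquad \Gamma(y,z)=G(y-z),\qquad\lambda(z)=\pi/\pi^*.
$$

The map $h$ is a diffeomorphism of $\mathbb R$.

For functions on $\mathbb R\times I$, write $f_1\equiv f_2$ if $f_1-f_2$ is a finite sum of products $a(z)b(y)$ of smooth functions. This relation is preserved by differentiation, and by multiplication by a smooth function of $y$ or of $z$. By (E) and Lemma 3(a),

$$
f(y)\Gamma_y\equiv0\ \Rightarrow\ f=0,\qquad f(z)\Gamma\equiv0\ \Rightarrow\ f=0. \tag{9}
$$

Since $\mathcal E$ is finite-dimensional, (3) gives

$$
G^*\big(\kappa(h(y)-z)\big)\equiv\lambda(z)\Gamma. \tag{10}
$$

The operator $(1/h')\partial_y+\partial_z$ annihilates the left side. Put $A(y)=1/h'(y)-1$ and $B(z)=\lambda'(z)/\lambda(z)$. Applying this operator, dividing by $\lambda$, and then applying $\partial_y+\partial_z$, we obtain

$$
A\Gamma_y\equiv-B\Gamma,\qquad A'\Gamma_y\equiv-B'\Gamma. \tag{11}
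$$

It follows that

$$
A\,\partial_y(A'\Gamma_y)\equiv BB'\Gamma\equiv A'\,\partial_y(A\Gamma_y).
$$

Subtraction gives $(AA''-A'^2)\Gamma_y\equiv0$, so $AA''=A'^2$ by (9).

Suppose that $A$ is not identically zero. On a component of $\{A\ne0\}$ we have $A=ae^{cy}$ with $a\ne0$. By continuity this component has no finite endpoint, so $1/h'=1+ae^{cy}$ on $\mathbb R$. There are three cases.

- If $c\ne0$ and $a<0$, then $1/h'$ has a zero, which is impossible.
- If $c\ne0$ and $a>0$, then $h$ is bounded at one end of $\mathbb R$, which is also impossible.
- If $c=0$, then (9) and (11) make $B$ a constant $b$. By (11) and Lemma 3(a), $aG'+bG$ is an exponential polynomial. Then so is $G$, contrary to (E).

Therefore $A=0$, and $B=0$ by (9) and (11). So $\lambda$ is constant, $h(y)=y+c_0$, and $\kappa>0$.

By (10) and Lemma 3(a), the function $G^*(\kappa(w+c_0))-\lambda G(w)$ is an exponential polynomial on $\mathbb R$. Its limits are $0$ and $1-\lambda$. By Lemma 3(b) it is zero and $\lambda=1$. Hence $P^*=P$ on $U$, and $\pi^*=\pi$ on the segment. The segment can be placed through any point of $U$. $\square$

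### 4.3 Models with Logistic Prevalence

Theorem 4 needs at least two covariates. One suffices under the polytomous logistic model

$$
\pi_d(x)=\frac{\exp(a_d+\alpha_d^Tx)}{\sum_{d'}\exp(a_{d'}+\alpha_{d'}^Tx)}, \tag{12}
$$

which includes constant prevalence. The threshold $t$ now serves as the second coordinate in Lemma 1.

**Theorem 5:**

Let $p\ge1$. Model (8) with prevalence (12) is globally identifiable among models of that form if (E) and the following conditions hold.

(i) Every $\beta_d$ is nonzero and every $H_d$ is real-analytic.

(ii) There are no $d\ne d'$ and constants $\kappa,b$ with both $H_d=\kappa H_{d'}+b$ and $\beta_d=\kappa\beta_{d'}$.

**Proof:**

Fix $x^\circ\in U$ and restrict both models to a segment $x^\circ+zv$, $z\in I$, where $I$ is an open interval containing $0$. For each class $i$ of either model, put

$$
r_i(t)=\beta_i^Tv/H_i'(t).
$$

The field $\partial_z+r_i(t)\partial_t$ annihilates the distribution function $P_i$ of that class. By (i) and (ii), for $v$ outside finitely many hyperplanes the true functions $r_d$ are analytic, nowhere zero and pairwise different. Fix such a $v$.

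After clearing the two denominators in (12), equality of the mixtures reads $\sum_ic_i(z)P_i=0$. Each $c_i$ is a nonzero linear combination of the functions $e^{\mu z}$, with $\mu$ in a fixed finite set $\Lambda$.

*Step 1: a local conclusion.* Let $J\subset\mathcal T$ be an open interval on which any two of the $r_i$ agree everywhere or nowhere. Such intervals cover a dense set. Group the classes with equal $r_i$ on $J$, and let $V_g$ be the sum of $c_iP_i$ over group $g$. Then (4) holds on $J\times I$ with

$$
Q_g=\prod_{\mu\in\Lambda}\big(\partial_z+r_g(t)\partial_t-\mu\big).
$$

These operators commute with $\partial_z$. So $\partial_z$ acts on the solution space, which is finite-dimensional by Lemma 1. Hence $q(\partial_z)V_g=0$ for some nonzero polynomial $q$.

If group $g$ contains the true class $d$, put $h_d=H_d/(\beta_d^Tv)$ and $w=h_d(t)-z$. Every $P_i$ in the group is a function of $w$, so

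$$
V_g=\sum_{\mu\in\Lambda}e^{\mu z}f_\mu(w),\qquad 0=\sum_{\mu\in\Lambda}e^{\mu z}\,\big[q(\mu-\partial_w)f_\mu\big](w).
$$

For fixed $w$, the variable $z$ ranges over an open set, on which the exponentials are linearly independent. Thus each $f_\mu$ is an exponential polynomial on $h_d(J)-I$.

*Step 2: matching the classes.* By analyticity, different true classes lie in different groups. By Step 1 and (E), no true class is alone in its group. So $L^*=L$, and the lists $(r_d(t))_d$ and $(r_d^*(t))_d$ agree up to order for a dense set of $t$. By continuity they do so for all $t$.

The set $Z$ where two true functions $r_d$ meet has no accumulation point in $\mathcal T$. Off $Z$ the matching is locally constant. It cannot change at a point of $Z$, because a smooth function that equals $r_d$ on one side and $r_{d'}$ on the other would give them the same Taylor series. After relabeling, $r_d^*=r_d$ on $\mathcal T$.

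*Step 3: matching the laws.* We now have $P_d=\psi(w)$ and $P_d^*=\psi^*(w)$, where $\psi$ and $\psi^*$ are defined on $\mathbb R$. They tend to $0$ at the same end and to $1$ at the other. Each $f_\mu$ for this pair of classes is a fixed linear combination of $\psi$ and $\psi^*$.

The intervals $h_d(J)-I$, with $J$ disjoint from $Z$, cover $\mathbb R$. So $f_\mu$ is locally an exponential polynomial everywhere. It is therefore analytic, and is one exponential polynomial on $\mathbb R$. By Lemma 3(b) it is zero. Hence $\pi_dP_d=\pi_d^*P_d^*$ on the segment. Letting $t$ tend to the upper end of $\mathcal T$ gives $\pi_d=\pi_d^*$, and then $P_d=P_d^*$, on the segment.

*Step 4: all covariate values.* Since $\mathbb R^p$ is not a finite union of proper subspaces, one relabeling works for a spanning set of directions $v$. The log odds in (12) are affine in $x$, so $\pi_d^*=\pi_d$ on $U$.

The identity $r_d^*=r_d$ is linear in $v$, so $\beta_d^*H_d'=\beta_dH_d^{*\prime}$. Thus $H_d^*=\kappa H_d+b$ and $\beta_d^*=\kappa\beta_d$ for some constants $\kappa,b$. Equality of the laws at $x^\circ$ gives $G_d^*(\kappa w+b)=G_d(w)$ for all $w$. Therefore $P_d^*=P_d$ on $U$. $\square$

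Condition (ii) allows equal slopes, provided that the transformations differ by more than a constant. It cannot be omitted. If two classes share $H$ and $\beta$ and prevalence is constant, their errors enter (8) only through $\pi_0G_0+\pi_1G_1$.

Because both theorems concern one test, they apply to several tests with any within-class dependence.

**Corollary 2:**

Suppose that $H_{kd}(T_k)=\beta_{kd}^Tx+\epsilon_{kd}$ in class $d$, for $k=1,\dots,K$, with arbitrary dependence among $\epsilon_{1d},\dots,\epsilon_{Kd}$. Suppose that the marginal model of every test satisfies the hypotheses of Theorem 4, or that every one satisfies those of Theorem 5. Suppose also that the functions $\pi_d$ are distinct. Then, among models of the corresponding form with at most $L$ classes, the prevalence functions and the class laws of each test are determined up to one common permutation.

**Proof:**

Apply the relevant theorem to each test. Each resulting permutation matches the competing prevalence functions to the true ones. These are distinct, so the permutations coincide. $\square$

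In particular, random effects shared by the tests need not be modeled, provided that they are additive on the transformed scales and independent of the covariates within each class.

## 5 Summary

We have given conditions under which covariates identify a nonparametric mixture from a single test. When the class scores have non-parallel gradients and the class laws span more than $L(2L-1)$ dimensions on every interval of scores, the only ambiguity comes from the linear equation (2). The threshold is sharp. For transformation models satisfying the conditions of Theorem 4 or 5, no ambiguity remains, even though the error distributions are unknown. These statements hold at every model that meets the conditions, so they are global in the sense of [1] rather than generic.

The results have limits. They require continuous covariates and smoothness, and they compare the true model with models having at most as many classes. They replace conditional independence by the assumption that covariates act on each class through a scalar score, which needs its own justification in an application. Corollary 2 identifies the error rates of each test, but makes no claim about the joint law of the tests within a class.

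We have not settled model (8) when the slopes are proportional and prevalence is unspecified. We have also not studied estimation. The proofs use derivatives whose order grows with $L$, and they give no bound on the precision attainable from a finite sample.

## References

[1] Zheyu Wang and Xiao-Hua Zhou. Nonparametric identifiability of finite mixture models with covariates for estimating error rate without a gold standard. *UW Biostatistics Working Paper Series*, Working Paper 403, 2014.

[2] Yinsheng Qu, Ming Tan, and Michael H Kutner. Random effects models in latent class analysis for evaluating accuracy of diagnostic tests. *Biometrics*, 52:797–810, 1996.

[3] Paul S Albert and Lori E Dodd. A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. *Biometrics*, 60:427–435, 2004.

[4] S L Hui and S D Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 36:167–171, 1980.

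[5] Peter Hall and Xiao-Hua Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31:201–224, 2003.

[6] Elizabeth S Allman, Catherine Matias, and John A Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

[7] Guan-Hua Huang and Karen Bandeen-Roche. Building an identifiable latent class model with covariate effects on underlying and measured variables. *Psychometrika*, 69:5–32, 2004.

[8] Jing Ouyang and Gongjun Xu. Identifiability of latent class models with covariates. arXiv:2103.14885, 2021.

[9] Marc Henry, Yuichi Kitamura, and Bernard Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5:123–144, 2014.

[10] David R Hunter and Derek S Young. Semiparametric mixtures of regressions. *Journal of Nonparametric Statistics*, 24:19–38, 2012.

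[11] Yanyuan Ma, Shaoli Wang, Lin Xu, and Weixin Yao. Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117, 2018.

[12] Yuichi Kitamura and Louise Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

[13] Sijia Xiang and Weixin Yao. Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142, 2017.

[14] A general semiparametric class-specific index distribution model with latent class memberships. arXiv:2509.24987, 2025.

[15] Wilhelm Blaschke and Gerrit Bol. *Geometrie der Gewebe*. Springer, 1938.

[16] Jorge Vitório Pereira and Luc Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[17] Henry Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269, 1963.

[18] J J Duistermaat and F A Grünbaum. Differential equations in the spectral parameter. *Communications in Mathematical Physics*, 103:177–240, 1986.

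[19] David Marín, Jorge Vitório Pereira, and Luc Pirio. On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*, pages 351–364. World Scientific, 2006.
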